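\documentclass{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\gnd}{\mathrm{gnd}}
\newcommand{\wls}{\mathrm{wls}}
\newcommand{\si}{\mathrm{si}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{The Worst-Case Computational Noise Threshold for Power System Angle Estimation from Complete Bus Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spectral methods estimate the voltage angles of a power network without an initial guess, and their fundamental noise limit is an open question. We determine this limit, in the worst case over networks, when voltage magnitudes are known and every bus reports its complex power injection with independent circular Gaussian noise. It is set by a number $\nu$, obtained from the Cram\'er--Rao formula by allowing complex angle perturbations. Fix a small accuracy $\alpha$. On every $n$-bus network with $\nu\sqrt{\log n}\le\alpha/100$, with high probability, spectral initialization recovers all angle differences to within $\alpha$, and a test computed from the data certifies an estimate of that accuracy. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm reaches accuracy $\alpha$ on all networks with $\nu\sqrt{\log n}\le1000\alpha$. This holds even for lossless networks with identical meters on which weighted least squares has error at most $n^{-1/3}$. When meters may have unequal variances, the same assumption rules out any uniform improvement of the leading constant in the spectral error. The classical observability margin therefore does not determine what can be estimated efficiently.
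\end{abstract}

\section{Introduction}

Power System State Estimation (PSSE) infers the bus voltages of a grid from noisy meter readings. It is traditionally posed as a weighted least-squares (WLS) problem \cite{schweppe,abur}. That problem is nonconvex, and local search can stop at a spurious estimate \cite{zlb}. Guzel and Zhang \cite{gz} showed that, with known voltage magnitudes and paired active and reactive measurements, the angle problem is an instance of phase synchronization. A single eigenvector, the \emph{spectral initialization}, gave almost perfect estimates in their experiments, all of which metered the injection at every bus. They speculated that their method starts to work as soon as estimation is information-theoretically possible.

Guzel, McRae and Zhang \cite{gmz} proved the first guarantees. Their analysis requires the noise, in operator norm, to be smaller than a spectral gap of the noiseless problem. Their experiments show that the resulting bounds are pessimistic by orders of magnitude, and they leave open the location of the true transition and the fundamental limits of spectral methods. Two questions are involved. How much noise does the spectral method tolerate? Once it stops working, could another algorithm do better?

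This paper answers both for complete bus measurements, known magnitudes and independent circular Gaussian noise, the second in the worst case over networks. Let $J$ be the weighted angle Jacobian, written as a complex matrix, and set
\[
\nu_{ij}=\sup_{z\in\C^n,\ \|Jz\|\le1}|z_i-z_j|,\qquad \nu=\max_{i,j}\nu_{ij}.
\]
If $z$ were restricted to be real, $\nu_{ij}^2/2$ would be the Cram\'er--Rao bound for $\theta_i-\theta_j$. We show that the complex version is the one that governs polynomial-time estimation.

Section~\ref{sec:init} proves that, on every network with $\nu\sqrt{\log n}$ below an absolute constant, the spectral error in $\theta_i-\theta_j$ is a Gaussian of variance $\nu_{ij}^2/2$ plus a remainder of order $\nu^2\log n$. The noise may exceed the spectral gap by a factor of order $\sqrt n$. Section~\ref{sec:cert} gives a test that certifies recovery at the same noise level. Its probability of a false certificate is small for every ground truth, observable or not.

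Section~\ref{sec:hard} proves the matching lower bounds, assuming $\mathrm{NP}\ne\mathrm{RP}$. A constant factor above our noise threshold, there are lossless networks with identical meters on which WLS is nearly exact, yet no polynomial-time algorithm succeeds on all of them. The speculation of \cite{gz} therefore cannot hold on all networks, for any efficient method. With unequal meters, even the constant in the variance $\nu_{ij}^2/2$ cannot be uniformly improved. The hard networks are specially constructed, and we do not claim that every network with large $\nu$ is hard.

The closest positive results outside power systems concern phase synchronization from pairwise data \cite{singer,zb,gaozhang} and entrywise eigenvector perturbation \cite{afwz}. The entrywise bounds in \cite{zb,afwz} keep the noise below the spectral gap. We avoid this restriction by following a bordered matrix inverse \cite{sz} along a Brownian path, a device used for resolvents in \cite{vsw}. Here the inverse is holomorphic in the noise, so it has no drift. Conic relaxations of PSSE have error bounds under line measurements \cite{zml}. On the negative side, AC feasibility is NP-hard \cite{lgv,bv}, but this says nothing about noise thresholds, and our instances are easy without noise. Fisher information is known not to determine the behavior of gradient methods \cite{solt}, and statistical lower bounds have been derived from worst-case assumptions in other problems \cite{zwj,bkst}. Our reduction draws on distance constraints on a line \cite{saxe}, unique satisfiability \cite{vv}, and the pruning argument for membership-comparable sets \cite{ogihara,bks}.

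\subsection*{Notation}
We write $\jj=\sqrt{-1}$, $\odot$ for the entrywise product, $\one$ for the all-ones vector, and $\C_1^n$ for the vectors with unit-modulus entries. The pseudoinverse of $G$ is $G^\dagger$, and $\|G\|_{2\to\infty}$ is its largest Euclidean row norm. Also $\osc(z)=\max_{i,j}|z_i-z_j|$. For a failure probability $\delta\in(0,1)$, we put $L=\log(8n/\delta)$.

\section{Background}

\subsection{Measurement model}
A network has $n\ge2$ buses and $m\ge n$ complex power meters. As in \cite{gmz}, the metered powers at voltage $v$ are
\[
s(v)=\overline{Av}\odot Bv.
\]
Here $A\in\C^{m\times n}$ gives the metered currents. Each row of $B\in\{0,1\}^{m\times n}$ has a single one, at the bus where the meter sits. \emph{Complete bus measurements} means $m=n$, $B=I$ and $A=Y_{\mathrm{bus}}$. We call $r=m-n+1$ the redundancy.

Throughout, the magnitudes $u>0$ are known, and we observe
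\[
\tilde s=s_\gnd+\epsilon,\qquad s_\gnd=s(u\odot x_\gnd),
\]
where $x_\gnd=\exp(\jj\theta_\gnd)$. The $\epsilon_k$ are independent circular complex Gaussians with known variances $\mathbb E|\epsilon_k|^2=\sigma_k^2>0$. With $\Sigma=\Diag(\sigma_1,\dots,\sigma_m)$, the estimate $\theta_\wls$ is any global minimizer of $\|\Sigma^{-1}(s(u\odot e^{\jj\theta})-\tilde s)\|$.

Only angle differences are identifiable. Let $\err_{ij}(\theta)\in(-\pi,\pi]$ be the error in $\theta_i-\theta_j$ modulo $2\pi$, and let
\[
\err(\theta)=\max_{i,j}|\err_{ij}(\theta)|.
\]
This dominates the root-mean-square error used in \cite{gmz}.

\subsection{Reduction to phase synchronization}
Following \cite{gz,gmz}, define
\[
C=\Sigma^{-1}\big[\Diag(Bu)A\Diag(u)-\Diag(\overline{\tilde s})B\big].
\]
For $x\in\C_1^n$, direct substitution gives
\begin{equation}\label{eq:res}
(Cx)_k=\sigma_k^{-1}(Bx)_k\,\overline{\big(s_k(u\odot x)-\tilde s_k\big)}.
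\end{equation}
Thus WLS minimizes $\|Cx\|$ over $\C_1^n$. The spectral initialization is $\theta_\si=\arg y$, where $y$ is any bottom eigenvector of $C^*C$.

Let $C_0$ be the same matrix built from $s_\gnd$. Then
\[
C=C_0+\Diag(\xi)B,\qquad C_0x_\gnd=0,
\]
where $\xi=-\Sigma^{-1}\bar\epsilon$ has independent standard complex Gaussian entries. For the analysis we rotate the ground truth to $\one$ by setting
\begin{equation}\label{eq:J}
J=\Diag(Bx_\gnd)^*\,C_0\,\Diag(x_\gnd).
\end{equation}
This rotation leaves $\Diag(\xi)B$ unchanged. We have $J\one=0$, and for $z\in\C_1^n$, (\ref{eq:res}) gives
\begin{equation}\label{eq:iso}
|(Jz)_k|=\sigma_k^{-1}\big|s_k(u\odot x_\gnd\odot z)-s_{\gnd,k}\big|.
\end{equation}

\subsection{Real and complex observability}
Put $z=\exp(\jj t\vartheta)$ in (\ref{eq:iso}) and let $t\to0$. This shows that $\|J\vartheta\|$ is the weighted first-order response to a real angle perturbation $\vartheta$. The classical observability margin is therefore
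\[
\rho=\min\{\|J\vartheta\|:\vartheta\in\R^n,\ \one^T\vartheta=0,\ \|\vartheta\|=1\}.
\]
The same minimum over $\C^n$, denoted $\rho_\C$, is the second smallest singular value of $C_0$.

Lemma~4 of \cite{gmz} asserts that $\rho_\C=\rho$, but only $\rho_\C\le\rho$ holds in general. Take a path of three buses with unit magnitudes and equal lossless lines, metered only at the middle bus. Then $Jz$ is proportional to
\[
x_{\gnd,1}(z_2-z_1)+x_{\gnd,3}(z_2-z_3).
\]
So $\rho_\C=0$, while $\rho>0$ whenever $x_{\gnd,1}/x_{\gnd,3}\notin\R$. Theorem~\ref{thm:sharp} shows that $\rho/\rho_\C$ can exceed any power of $n$ even with complete bus measurements. We read the guarantees of \cite{gmz} with $\rho_\C$ in place of $\rho$.

The number $\nu$ is finite exactly when $\rho_\C>0$, and then $\nu_{ij}=\|(e_i-e_j)^TJ^\dagger\|$. Since $\one^TJ^\dagger=0$, averaging over $j$ gives $\|J^\dagger\|_{2\to\infty}\le\nu$. Consequently
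\begin{equation}\label{eq:nurho}
\frac1{\sqrt n\,\rho_\C}\le\nu\le\frac{\sqrt2}{\rho_\C}.
\end{equation}
Because $J$ contains the weights, $\nu$ scales linearly with the noise and is measured in radians.

\section{Spectral Initialization}\label{sec:init}

We compare the eigenvector with the solution of a linear system. Given $F\in\C^{m\times n}$ and \emph{borders} $Z\in\C^{m\times r}$ and $c\in\C^n$, write
\begin{equation}\label{eq:border}
\mathcal M(F)=\begin{bmatrix}F&Z\\c^*&0\end{bmatrix},\qquad
\mathcal M(F)^{-1}=\begin{bmatrix}G&x\\H&-\mu\end{bmatrix}
\end{equation}
whenever the inverse exists. Here $G\in\C^{n\times m}$, and
\begin{equation}\label{eq:ids}
\begin{gathered}
FG+ZH=I,\qquad GF+xc^*=I,\\
Fx=Z\mu,\qquad GZ=0,\qquad c^*x=1.
\end{gathered}
\end{equation}
The next lemma says that these blocks are stable under noise as soon as the rows of $G$ are short. It makes no assumption on the operator norm of $G$.

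\begin{lem}\label{lem:flow}
Let $F,Z,c$ be deterministic, with $\mathcal M(F)$ invertible. Let $\xi(t)$ be a Brownian motion in $\C^m$ with $\xi(0)=0$ and $\xi(1)$ standard complex Gaussian. Write $G(t),x(t),H(t),\mu(t)$ for the blocks (\ref{eq:border}) associated with $F+\Diag(\xi(t))B$, and put $X=\|x(0)\|_\infty$. Suppose that
\[
\|G(0)\|_{2\to\infty}\le\kappa,\qquad \beta:=\kappa\sqrt{2L}\le1/8.
\]
Then, with probability at least $1-\delta$, for all $t\in[0,1]$ the inverse exists and
\begin{subequations}
\begin{gather}
\|G(t)-G(0)\|_{2\to\infty}\le2\beta\kappa,\label{eq:fG}\\
\|x(t)-x(0)\|_\infty\le2\beta X,\label{eq:fx}\\
\|H(t)-H(0)\|_F\le2\beta\|H(0)\|_F,\label{eq:fH}\\
\|\mu(t)-\mu(0)\|\le2\sqrt{2L}\,\|H(0)\|_FX,\label{eq:fmu}\\
\|x(t)-x(0)+G(0)\Diag(\xi(t))Bx(0)\|_\infty\le5\beta^2X.\label{eq:frem}
\end{gather}
\end{subequations}
\end{lem}

The proof is in Section~\ref{app:flow}. The lemma yields the error law of the spectral initializer for any set of meters.

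\begin{thm}[Spectral initialization]\label{thm:init}
Suppose that $\eta:=\nu\sqrt{2rL}\le1/8$. With probability at least $1-\delta$,
\[
\err(\theta_\si)\le10\eta,\qquad
\max_{i,j}|\err_{ij}(\theta_\si)-g_{ij}|\le100\eta^2,
\]
where $g_{ij}=-\operatorname{Im}[(e_i-e_j)^TJ^\dagger\xi]\sim\mathcal N(0,\nu_{ij}^2/2)$.
\end{thm}

\begin{IEEEproof}
Work in the rotated coordinates, where $C=J+\Diag(\xi)B$. Let the columns of $Z$ be an orthonormal basis of $\operatorname{range}(J)^\perp$, and let $c=\one/n$. For $F=J$, the initial blocks are
\[
G(0)=J^\dagger,\quad x(0)=\one,\quad H(0)=Z^*,\quad\mu(0)=0.
\]
Apply Lemma~\ref{lem:flow} with $\kappa=\nu$, and drop the argument $t=1$. With $\bar\nu=5\nu/4$, we obtain
\begin{equation}\label{eq:good}
\|G\|_{2\to\infty}\le\bar\nu,\quad \|H-Z^*\|_F\le2\eta,\quad \bar\nu\|\mu\|\le\tfrac52\eta,
\end{equation}
as well as $\|x-\one\|_\infty\le2\eta$ and $\|x-\one+J^\dagger\xi\|_\infty\le5\eta^2$.

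Scale the bottom eigenvector so that $\|y\|=\sqrt n$, and let $\lambda_{\min}$ be its eigenvalue. Since $c^*x=1$ forces $\|x\|\ge\sqrt n$, and $Cx=Z\mu$,
\begin{equation}\label{eq:lam}
\|Cy\|^2=n\lambda_{\min}\le\|\mu\|^2.
\end{equation}
The adjoint of $CG+ZH=I$ gives $Cy=\lambda_{\min}G^*y+H^*Z^*Cy$. Multiplying by $G$ and using $GZ=0$,
\[
GCy=G\big[\lambda_{\min}G^*y+(H-Z^*)^*Z^*Cy\big].
\]
Now $\|G^*y\|\le\|G\|_F\sqrt n\le n\bar\nu$. Hence (\ref{eq:good}) and (\ref{eq:lam}) imply
\[
\|GCy\|_\infty\le(\bar\nu\|\mu\|)^2+2\eta\bar\nu\|\mu\|\le12\eta^2.
\]

By (\ref{eq:ids}), $y=GCy+ax$ with $a=c^*y$. As $\|y\|_\infty\ge1$ and $\|x\|_\infty\le5/4$, we have $|a|\ge0.65$. So $\|y/a-x\|_\infty\le19\eta^2$, and $w=y/a-\one$ satisfies
\[
\|w\|_\infty\le4.4\eta\le0.55,\qquad\|w+J^\dagger\xi\|_\infty\le24\eta^2.
\]
Up to a common shift, the angle error at bus $i$ is $\arg(1+w_i)$. Its modulus is at most $\arcsin(4.4\eta)\le5\eta$. It differs from $\operatorname{Im}w_i$ by at most $|w_i|^2/(2-2|w_i|)\le22\eta^2$. Taking differences between buses proves both bounds.
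\end{IEEEproof}

For complete bus measurements, $r=1$. If $n\ge8$ and $\delta=1/n$, then $\eta\le\nu\sqrt{6\log n}$.

As an example, take a $\sqrt n\times\sqrt n$ periodic grid with unit lossless lines, a flat state and $\sigma_k=\sigma$. Then $J$ is $-\jj/\sigma$ times the graph Laplacian, whose spectrum gives $\nu\asymp\sigma\sqrt n$ and $\rho_\C\asymp1/(\sigma n)$. The hypothesis of \cite[Lem.~3]{gmz} requires $\sigma\lesssim1/(n\sqrt{\log n})$. Theorem~\ref{thm:init} requires only $\sigma\lesssim1/\sqrt{n\log n}$. Since $J$ is a multiple of a real matrix here, $\nu_{ij}^2/2$ is also the classical Cram\'er--Rao bound.

\section{Certification of Recovery}\label{sec:cert}

An operator cannot check the hypothesis of Theorem~\ref{thm:init}, because $\nu$ depends on the unknown state. The certificate of \cite{gz,gmz} can be checked, but it concerns WLS optimality, and the next section shows that WLS can be intractable even when $\nu$ is tiny. We therefore certify the distance to the ground truth directly, in the sense of a confidence statement.

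Fix an accuracy $\alpha\in(0,1/2]$ and borders $Z,c$. Invert $\mathcal M(C)$ and return $\hat\theta=\arg x$. \emph{Accept} if the inverse exists and
\begin{equation}\label{eq:test}
9\sqrt{2L}\,\|G\|_{2\to\infty}\le\alpha.
\end{equation}

The borders must be independent of the noise. They can come from an earlier scan, or from Gaussian data splitting \cite{ry}. For the latter, draw an independent copy $\xi'$ of $\xi$ and form
\[
C^\pm=\big(C\pm\Diag(\xi')B\big)/\sqrt2.
\]
These are the matrices of two independent data sets with doubled variances. When $m=n$, the \emph{split test} lets $Z$ be a unit bottom left singular vector of $C^+$, sets $c=\exp(\jj\theta_\si)/n$ with $\theta_\si$ computed from $C^+$, and applies (\ref{eq:test}) to $C^-$.

\begin{thm}[Certification]\label{thm:cert}
For every network, set of meters and ground truth, and all borders independent of the noise,
\[
\Pr\{\text{accept and }\err(\hat\theta)>\alpha\}\le\delta.
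\]
This applies in particular to the split test. If $m=n$ and $\nu\sqrt{2L}\le\alpha/25$, then the split test accepts with probability at least $1-2\delta$.
\end{thm}

The proof is in Section~\ref{app:cert}. The first statement assumes neither observability nor a prior bound on the angles.

\section{Computational Limits}\label{sec:hard}

With complete bus measurements, $n\ge8$ and $\alpha\le1/2$, Theorems~\ref{thm:init} and~\ref{thm:cert} achieve and certify accuracy $\alpha$ with probability $1-O(1/n)$ whenever
\begin{equation}\label{eq:easy}
\nu\sqrt{\log n}\le\alpha/100.
\end{equation}
We now show that this is optimal up to the constant.

An \emph{instance} consists of a network, meter variances and a ground truth. We call it \emph{plain} if it has lossless inductive lines, no shunts or transformers, unit magnitudes and complete bus measurements. An \emph{efficient estimator} is a randomized polynomial-time algorithm. It receives the network and variances as rational numbers, and polynomially many digits of $\tilde s$. It returns rational angles in $[-\pi,\pi]$ relative to a reference bus~$0$.

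\begin{thm}[Noise threshold]\label{thm:hard}
Fix $\alpha\in(0,1/10]$. There is a family of plain instances with $n\to\infty$, equal variances and $\|\theta_\gnd\|_\infty\le2\alpha$, such that:
\begin{enumerate}
\item $\nu\sqrt{\log n}\le1000\alpha$;
\item $\err(\theta_\wls)\le n^{-1/3}$ with probability $1-o(1)$;
\item unless $\mathrm{NP}=\mathrm{RP}$, no efficient estimator has $\err<\alpha$ with probability at least $1/2$ on all large members of the family.
\end{enumerate}
\end{thm}

Far below the threshold, the spectral initializer is optimal including the constant. Write $P(t)=\Pr\{|\mathcal N(0,1)|\le t\}$.

\begin{thm}[Sharp constant]\label{thm:sharp}
Fix $t,\gamma>0$ and an integer $D\ge1$. There is a family of plain instances with $n\to\infty$ and unequal variances, such that:
\begin{enumerate}
\item $\nu\le n^{-D}$ and $\rho\ge n^D\rho_\C$, and $\err(\theta_\wls)\le n^{-D}\nu_{10}$ with probability $1-o(1)$;
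\item the spectral initializer has $|\err_{10}|\le t\nu_{10}/\sqrt2$ with probability tending to $P(t)$;
\item unless $\mathrm{NP}=\mathrm{RP}$, no efficient estimator meets this bound with probability at least $P(t)+\gamma$ on all large members of the family.
\end{enumerate}
\end{thm}

The proofs are in Sections~\ref{app:net}--\ref{app:sharp}. The main obstacle is that a reduction must generate noisy data without knowing the ground truth. When $\nu$ is small, the data reveal the ground truth approximately, so they cannot be simulated outright. We hide a circuit in angles much smaller than $\nu$, and let the data reveal only a noisy copy of one index computed by the circuit. The reduction then tries every value of that index.

Precisely, a \emph{query} consists of a Boolean circuit $\Phi$ with exactly one satisfying assignment, and $M$ distinct bit strings $\pi_1,\dots,\pi_M$ of equal length. Its \emph{hidden index} $l^\star$ equals $l$ if the assignment begins with $\pi_l$, and equals $1$ if there is no such $l$.

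\begin{lem}\label{lem:prune}
Let $M\ge2$ be either a constant or the size of $\Phi$, and let $\gamma>0$ be constant. Suppose that, given a query, one can simulate $M$ random experiments in polynomial time, whose success probabilities satisfy
\[
Q_{l^\star}\ge\gamma+\frac1M\sum_{l=1}^MQ_l
\]
whenever $\Phi$ is large enough. Then $\mathrm{NP}=\mathrm{RP}$.
\end{lem}

\begin{IEEEproof}
Estimate each $Q_l$ to within $\gamma/3$ by repetition, with exponentially small failure probability. The index $l$ with the smallest estimate differs from $l^\star$, so $\pi_l$ is not a prefix of the satisfying assignment.

Pad $\Phi$ if necessary, and start from the list containing the empty string. Extend every string by both bits. While at least $M$ strings remain, apply the step above to $M$ of them and delete one. Repeat until the strings have full length, and test the survivors. The correct prefix is never deleted. This finds the satisfying assignment of a uniquely satisfiable circuit in randomized polynomial time, which implies $\mathrm{NP}=\mathrm{RP}$ by the theorem of Valiant and Vazirani \cite{vv}.
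\end{IEEEproof}

\section{Conclusions}

For complete bus measurements with known magnitudes and circular Gaussian noise, and assuming $\mathrm{NP}\ne\mathrm{RP}$, the worst-case threshold for efficient recovery to accuracy $\alpha$ is $\nu\sqrt{\log n}\asymp\alpha$. Spectral initialization reaches this threshold on every network, and recovery can be certified there. The spectral relaxation discards the information in the constraints $|x_i|=1$. That information can be very valuable statistically, but no efficient method can exploit it on all networks.

Several questions remain. Our hard networks have high-degree buses and susceptances spread over a polynomial range, so restricted classes of grids may admit better algorithms. For redundant meters, we do not know whether the factor $\sqrt r$ in Theorem~\ref{thm:init} is necessary. Errors in the voltage magnitudes are not treated here.

\appendix
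\section{Proofs}

\subsection{Stability of the bordered inverse (Lemma~\ref{lem:flow})}\label{app:flow}

We use two preliminary facts. First, let $W$ be a continuous martingale in a Euclidean space, with $W(0)=0$ and total quadratic variation $\langle W\rangle_1\le V$. Then \cite{ks,pinelis}
\begin{equation}\label{eq:mart}
\Pr\Big\{\sup_{t\le1}\|W(t)\|\ge\sqrt{2VL}\Big\}\le2e^{-L}.
\end{equation}
Indeed, the Hessian of $\cosh(a\|w\|)$ is at most $a^2\cosh(a\|w\|)I$. So $\cosh(a\|W(t)\|)\exp(-a^2\langle W\rangle_t/2)$ is a supermartingale, and the maximal inequality with $a=\sqrt{2L/V}$ gives (\ref{eq:mart}).

Second, write $\mathcal M_t$ for the bordered matrix at time $t$. For every finite $a$, the set
\begin{equation}\label{eq:closed}
\{t:\mathcal M_t\text{ is invertible},\ \|G(t)\|_{2\to\infty}\le a\}
\end{equation}
is closed. To see this, fix $t'$ in the set, and put $K=\mathcal M_{t'}^{-1}$ and $E=\mathcal M_t-\mathcal M_{t'}$. Then
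\[
\mathcal M_t^{-1}=K-KEK+KE\mathcal M_t^{-1}EK.
\]
Only the upper left block of $E$ is nonzero, so $E\mathcal M_t^{-1}E$ involves only the block $G(t)$. Hence $\mathcal M_t^{-1}$ is bounded on bounded subsets of (\ref{eq:closed}), and invertibility passes to limits.

Let $T\le1$ be the supremum of the times up to which $\mathcal M_t$ is invertible and (\ref{eq:fG})--(\ref{eq:fH}) hold strictly. By the second fact, $\mathcal M_T$ is invertible. If $T<1$, one of the three bounds is an equality at $T$.

The inverse is holomorphic in $\xi$, and therefore harmonic. It\^o's formula thus has no second-order term. With $d\Xi=\Diag(d\xi)$, on $[0,T]$,
\begin{align*}
dG&=-G\,d\Xi\,BG,& dx&=-G\,d\Xi\,Bx,\\
dH&=-H\,d\Xi\,BG,& d\mu&=H\,d\Xi\,Bx.
\end{align*}
On this interval $\|G\|_{2\to\infty}\le\frac54\kappa$, $\|x\|_\infty\le\frac54X$ and $\|H\|_F\le\frac54\|H(0)\|_F$. Each row of $BG$ is a row of $G$. So row $i$ of $G$ accumulates quadratic variation at rate
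\[
\sum_k|G_{ik}|^2\|e_k^TBG\|^2\le\big(\tfrac{25}{16}\kappa^2\big)^2.
\]
In the same way, the square roots of the rates for $x_i$, $H$ and $\mu$ are at most $\frac{25}{16}$ times $\kappa X$, $\kappa\|H(0)\|_F$ and $\|H(0)\|_FX$, respectively.

Entry $i$ of the vector in (\ref{eq:frem}) has differential
\[
-\sum_k\big[G_{ik}(t)(Bx(t))_k-G_{ik}(0)(Bx(0))_k\big]\,d\xi_k.
\]
Its coefficient vector has norm at most $2\beta\kappa\cdot\frac54X+\kappa\cdot2\beta X\le5\beta\kappa X$.

Apply (\ref{eq:mart}) to these $3n+2\le4n$ martingales, stopped at $T$. The total failure probability is at most $8ne^{-L}=\delta$. Outside the failure event, all five bounds hold on $[0,T]$, and the first three hold with $25/16$ in place of $2$. Hence $T=1$. \hfill$\square$

\subsection{Certification (Theorem~\ref{thm:cert})}\label{app:cert}

\emph{False certificates.} Condition on the borders. Put $\tau=\alpha/(9\sqrt{2L})$, and realize $C$ as the value at $t=1$ of $C_0+\Diag(\xi(t))B$. We use Lemma~\ref{lem:flow} with $\kappa=2\tau$, so that $\beta=2\alpha/9\le1/9$.

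Suppose first that $\mathcal M(C_0)$ is invertible and $\|G(0)\|_{2\to\infty}\le2\tau$. By (\ref{eq:ids}), $x_\gnd=(c^*x_\gnd)\,x(0)$, so $x(0)$ is a multiple of $x_\gnd$. With probability at least $1-\delta$, (\ref{eq:fx}) then gives $\err(\hat\theta)\le2\arcsin(2\beta)\le\alpha$.

Otherwise, let $T$ be the first time in the closed set (\ref{eq:closed}) with $a=2\tau$. Then $T>0$, and acceptance requires $T\le1$. On that event, continuity gives $\|G(T)\|_{2\to\infty}=2\tau$. By the strong Markov property, Lemma~\ref{lem:flow} applies from time $T$. With conditional probability at least $1-\delta$,
\[
\|G(1)\|_{2\to\infty}\ge2\tau(1-2\beta)>\tau.
\]
So in this case the test accepts with probability at most $\delta$.

\emph{Acceptance of the split test.} Use the rotated coordinates, which preserve row norms. Both $C^\pm$ have noiseless part $J/\sqrt2$. Let $Z_0$ be a unit left null vector of $J$.

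Apply the proof of Theorem~\ref{thm:init} to $C^+$, with borders $Z_0$ and $\one/n$. Its parameter is $\eta=2\nu\sqrt L\le0.029$. On its good event, $\|(C^+)^*Z\|=\sqrt{\lambda_{\min}}\le|\mu|/\sqrt n$. The identity $Z=G^*(C^+)^*Z+H^*Z_0^*Z$ and (\ref{eq:good}) give
\[
1\le\tfrac52\eta+\tfrac54|Z_0^*Z|,
\]
so $|Z_0^*Z|\ge0.74$. Also $\|c\|_1=1$ and $|c^*\one|\ge\cos(5\eta)\ge0.98$.

With these new borders $Z$ and $c$, direct multiplication shows that $\mathcal M(J/\sqrt2)$ has an inverse with blocks $x(0)=\one/(c^*\one)$, $H(0)=Z_0^*/(Z_0^*Z)$, $\mu(0)=0$ and
\[
G(0)=\sqrt2\Big(I-\frac{\one c^*}{c^*\one}\Big)J^\dagger\Big(I-\frac{ZZ_0^*}{Z_0^*Z}\Big).
\]
Row $i$ of the product of the first two matrices is $\sum_j\bar c_j(e_i-e_j)^TJ^\dagger/(c^*\one)$, which has norm at most $\nu/0.98$. The last matrix is an oblique projection of norm $1/|Z_0^*Z|$. Thus $\|G(0)\|_{2\to\infty}\le2\nu$.

Since $C^-$ is independent of the borders, Lemma~\ref{lem:flow} gives $\|G(1)\|_{2\to\infty}\le2.5\nu\le\tau$, except with a further probability $\delta$. \hfill$\square$

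\subsection{Construction of the hard networks}\label{app:net}

We turn a query into a plain instance in two ways. Variant~I serves Theorem~\ref{thm:hard}. There $M$ is the size of $\Phi$, and we take $\alpha$ rational, after increasing it by at most one percent. Variant~II serves Theorem~\ref{thm:sharp}. There $M$ is a constant power of $4$, and $\alpha=1/10$.

All limits are taken as $\Phi$ grows. Implied constants may depend on $\alpha$, and on $M$ in Variant~II. The parameters are
\[
\begin{array}{c|cc}
&\text{Variant I}&\text{Variant II}\\\hline
N&M^3&\text{number of buses}\\
h&\alpha/N^2&N^{-D-3}\\
\sigma&N^{-60}&h^{10}\\
\varsigma&\in[4,5]\cdot\alpha/\sqrt{\log M}&\sqrt M\,h\\
\varsigma'&\varsigma&Nh
\end{array}
\]
and $\lambda=h^4/N^2$. In Variant~I, choose $\varsigma$ to be an integer multiple of $\sigma$. That variant will have $O(M^2)\le N$ buses.

\emph{Signs.} Build one NAND circuit that computes $\Phi$ and the prefix index from an assignment. The index is output as $M$ indicator bits in Variant~I, and in binary in Variant~II. Give each wire a sign $\zeta\in\{\pm1\}$, with $+1$ for true, and add a constant sign $\zeta_\bot=-1$. For a gate with inputs $a,b$ and output $c$, introduce a fresh sign $\zeta_d$ and the equation
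\[
\zeta_a+\zeta_b+2\zeta_c+\zeta_d+\zeta_\bot=0.
\]
Checking the four inputs shows that this forces the NAND relation and determines $\zeta_d$. Add the equation $\zeta_{\mathrm{out}}+\zeta_\bot=0$ for the output of $\Phi$. The system has exactly one solution. Denote the signs of the index bits by $\zeta^{(1)},\zeta^{(2)},\dots$

\emph{Joints and checks.} A \emph{joint} $j$ carries a true phasor $x_j=e^{\jj\theta_j}$. A \emph{check} $k$ has nonnegative integer weights $a_{kj}$, with sum $A_k\in\{2,6\}$, and prescribes the modulus
\[
R_k=\Big|\sum_ja_{kj}x_j\Big|.
\]
A \emph{distance check} of length $\ell$ has two unit weights and $R_k=2\cos(\ell/2)$.

Joint $0$ has angle $0$. Each sign, including $\zeta_\bot$, has a joint at angle $\zeta h$, and a distance check of length $h$ to joint $0$. Each equation gives a \emph{balance check}, whose weights are its coefficients and whose modulus is $A_k\cos h$. We then add the outputs.

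In Variant~I, output $l\in\{1,\dots,M\}$ is a joint at angle $\zeta^{(l)}\alpha$. It has distance checks of length $\alpha$ to joint $0$, and of length $\alpha-h$ to the joint of $\zeta^{(l)}$.

In Variant~II, each subset $S\subseteq\{1,\dots,\log_2M\}$ has a joint at angle $h\sum_{i\in S}2^i\zeta^{(i)}$, with the empty set being joint $0$. For $i\notin S$, join $S$ to $S\cup\{i\}$ by a distance check of length $2^ih$. Join $\{i\}$ to the joint of $\zeta^{(i)}$ by one of length $(2^i-1)h$. The only output is the full set, which we label $1$. Its angle is $\phi_{l^\star}$, where the known values $\phi_1,\dots,\phi_M$ form a grid of spacing $4h$.

\begin{lem}\label{lem:rigid}
Let $x'$ assign unit phasors to the joints, with $x'_0=1$. Suppose that $x'$ meets every prescribed modulus to within $d$, and that $|x'_\bot-x_\bot|\le d$. Then $\max_j|x'_j-x_j|=O(Nd/h^3)$.
\end{lem}

\begin{IEEEproof}
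Choose a spanning tree of distance checks. Attach each sign joint, and each output of Variant~I, directly to joint $0$. In Variant~II, attach $S$ to $S\setminus\{\max S\}$. A \emph{configuration} is obtained by giving every tree edge its prescribed length with either sign. Its angles lie in $h\mathbb Z\cap[-\alpha,\alpha]$.

Only the true configuration passes all checks and has $\theta_\bot=-h$. Indeed, the balance checks enforce the equations, which fix the signs. Each output of Variant~I, and each singleton of Variant~II, is then fixed by its distances to joint $0$ and to its sign joint. In Variant~II, the two side lengths of each square of the subset cube differ, so its opposite sides have the same sign. This fixes the remaining joints.

For $\varphi\in[0,\pi]$ and $\ell\in[h,\pi]$, the product formula for a difference of cosines gives
\begin{equation}\label{eq:cos}
|2\cos(\varphi/2)-2\cos(\ell/2)|\ge h|\varphi-\ell|/\pi^2.
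\end{equation}
So a configuration that fails a distance check misses its modulus by at least $h^2/\pi^2$. If it fails a balance check, the signed sum is at least $2$ in absolute value, and it misses by at least
\[
(A_k^2\cos^2h+4\sin^2h)^{1/2}-A_k\cos h\ge\tfrac13\sin^2h\ge h^2/\pi^2.
\]
A wrong sign at $\bot$ moves that phasor by $2\sin h\ge h^2/\pi^2$.

Applying (\ref{eq:cos}) along the tree shows that $x'$ is within $\pi^2Nd/h$ of some configuration, entrywise. If that is the true configuration, we are done. Otherwise $h^2/\pi^2\le d+6\pi^2Nd/h$. Then $Nd/h^3$ is bounded below, and the claim follows from $|x'_j-x_j|\le2$.
\end{IEEEproof}

\emph{The network.} Every joint and every check becomes a bus. Connect each joint $j\ne0$ to bus $0$ by a line of susceptance $1$. Connect check $k$ to joint $j$ with susceptance $\lambda a_{kj}$. The true angle of check $k$ is $\arg\sum_ja_{kj}x_j$. This is the midpoint for a distance check, and zero for a balance check.

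The checks and $\bot$ form the set $\mathcal P$ of \emph{precise} buses, which have noise standard deviation $\sigma$. The standard deviation is $N^2$ at bus $0$, $\varsigma$ at the outputs, and $\varsigma'$ at all other joints.

For a plain instance with susceptances $b_{ij}$ and true phasors $x$, the definitions give
\begin{gather*}
s_{\gnd,i}=\jj\sum_jb_{ij}(1-x_i/x_j),\\
|(Jz)_i|=\frac{|(\Lambda z)_i|}{\sigma_i},\qquad(\Lambda z)_i:=\sum_jb_{ij}x_j(z_i-z_j).
\end{gather*}

\begin{lem}\label{lem:net}
The following hold for all large queries.

(a) $\nu\le6\varsigma'$. In Variant~II, $\nu_{10}=(1+o(1))\varsigma$.

(b) Every unit-modulus $z$ satisfies $\osc(z)\le\omega\|(Jz)_{\mathcal P}\|$, where $\omega=O(N^3\sigma/h^7)$.

(c) From the query one can compute, to any polynomial number of digits in polynomial time, vectors $s^{(1)},\dots,s^{(M)}$ with
\[
\|\Sigma^{-1}(s^{(l^\star)}-s_\gnd)\|\to0.
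\]
They differ from one another only in the active powers at the outputs. In Variant~I, these are $\sin\alpha$ at output $l$ and $-\sin\alpha$ at the others, and all reactive powers equal those of $s_\gnd$. In Variant~II, the active power at the output is $\phi_l$.
\end{lem}

\begin{IEEEproof}
For complex $z$, let $\Delta$ be the maximum of $|z_i-z_0|$ over all buses, and $\Delta'$ the maximum over joints. At a check,
\begin{equation}\label{eq:check}
(\Lambda z)_k=\lambda\sum_ja_{kj}x_j(z_k-z_j),
\end{equation}
and $R_k\ge A_k\cos\alpha\ge\max\{1,A_k/2\}$. It follows that
\begin{equation}\label{eq:D1}
\Delta\le2\Delta'+(\sigma/\lambda)\|(Jz)_{\mathcal P}\|.
\end{equation}
At a joint $j\ne0$, the lines to checks have total susceptance at most $6\lambda N$. Hence
\begin{equation}\label{eq:D2}
|z_j-z_0|\le\sigma_j|(Jz)_j|+12\lambda N\Delta.
\end{equation}

(a) We have $\sigma_j\le\varsigma'$ for $j\ne0$, $\sigma/\lambda=o(\varsigma')$ and $\lambda N\to0$. So (\ref{eq:D1}) and (\ref{eq:D2}) give $\Delta\le3\varsigma'\|Jz\|$, and $\nu\le6\varsigma'$. In Variant~II, (\ref{eq:D2}) then gives $\nu_{10}\le\varsigma+36\lambda N\varsigma'=(1+o(1))\varsigma$.

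For the reverse bound, set $z_1=1$ and $z_j=0$ at the other joints, and choose $z_k$ at each check to make (\ref{eq:check}) vanish. Then $|z_k|\le2$. No check involves both $1$ and $\bot$, so $(\Lambda z)_\bot=0$. Further, $|(\Lambda z)_j|=1+O(\lambda N)$ for $j=0,1$, and it is $O(\lambda N)$ at the other joints. Dividing by the standard deviations gives $\|Jz\|=(1+o(1))/\varsigma$.

(b) Normalize $z_0=1$ and put $x'=x\odot z$. Since $|z_k|=1$, (\ref{eq:check}) shows that $x'$ meets the modulus of check $k$ to within $|(\Lambda z)_k|/\lambda$. Together with (\ref{eq:D2}) at $\bot$, this lets us apply Lemma~\ref{lem:rigid} with
\[
d=(\sigma/\lambda)\|(Jz)_{\mathcal P}\|+12\lambda N\Delta.
\]
By (\ref{eq:D1}), $\Delta=O(Nd/h^3)$. The term containing $\Delta$ on the right has coefficient $O(\lambda N^2/h^3)=O(h)$, so it can be absorbed. Finally, $N\sigma/(\lambda h^3)=N^3\sigma/h^7$.

(c) The true injection at check $k$ is $\jj\lambda(A_k-R_k)$, which is known. So is the injection at $\bot$, because its angle and those of its neighbors are known. Use these values in every $s^{(l)}$. In Variant~I, the absolute angle difference across every line is known, and hence so is every reactive injection; use these too. Set the active powers at the outputs as stated, and all remaining components to zero.

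At a joint $j\ne0$,
\[
s_{\gnd,j}=\sin\theta_j+\jj(1-\cos\theta_j)+O(\lambda N).
\]
In Variant~I, each such joint has mismatch at most $2h$, so their normalized total is at most $2h\sqrt N/\varsigma\to0$. In Variant~II, the output has mismatch $O(h^2)=o(\varsigma)$. The other such joints have mismatch $O(h)$, with normalized total $O(N^{-1/2})$. In both variants, bus $0$ has mismatch at most $N$ and standard deviation $N^2$.
\end{IEEEproof}

The total variation distance between the laws of $s+\epsilon$ and $s'+\epsilon$ is at most $\|\Sigma^{-1}(s-s')\|$. By (c), an estimator's success probability therefore changes by $o(1)$ when the true data are replaced by $s^{(l^\star)}+\epsilon$. Polynomially many digits of $s^{(l)}+\epsilon$ can be sampled in polynomial time with exponentially small error.

\subsection{Noise threshold (Theorem~\ref{thm:hard})}\label{app:hard}

\emph{Equal variances.} Start from Variant~I and call its buses the \emph{core}. Let $K_i=(\sigma_i/\sigma)^2$, an integer. Attach $K_i-1$ new leaves to core bus $i$, by lines of susceptance $b_\infty=N^{320}$. A core bus and its leaves form a \emph{cluster}. Precise buses receive no leaves. Give every bus standard deviation $\sigma$. The new network has $n\le N^{125}$ buses.

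Let $p_i$ be the active injection at $i$ before this change, so $|p_i|\le N$. Keep the core angles, and place the leaves of $i$ at angle
\[
\theta_i+\arcsin\big(p_i/(K_ib_\infty)\big).
\]
Every bus of the cluster then has active injection $p_i/K_i$. All angles are at most $\alpha+o(1)$ in modulus.

Call an angle vector \emph{tame} if each leaf injection $s_{i'}$ has modulus at most $N^3$. The ground truth is tame. A leaf line contributes reactive power $|s_{i'}|^2/(2b_\infty)$ at each end. For a tame vector, these contributions have total norm at most
\begin{equation}\label{eq:tame}
nN^6/b_\infty\le\sigma/(2n).
\end{equation}

\emph{Part 1.} Let $\Lambda'$ and $J'$ belong to the new network. For a leaf $i'$ of $i$, we have $(\Lambda'z)_{i'}=b_\infty x_i(z_{i'}-z_i)$. Therefore
\[
(\Lambda z)_i=(\Lambda'z)_i+\sum_{i'}(x_{i'}/x_i)(\Lambda'z)_{i'}.
\]
Cauchy--Schwarz over each cluster gives $\|Jz_{\mathrm{core}}\|\le\|J'z\|$. Also $|z_{i'}-z_i|\le\sigma\|J'z\|/b_\infty$. By Lemma~\ref{lem:net}(a), the new network has
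\[
\nu\le6\varsigma+2\sigma/b_\infty\le31\alpha/\sqrt{\log M}.
\]
Since $\log n\le375\log M$, we get $\nu\sqrt{\log n}\le601\alpha$. This leaves room for the rounding of $\alpha$.

\emph{Part 2.} Regard the data space as a real Euclidean space, and split it by three orthogonal projections:
\begin{itemize}
\item $\Pi_1$, onto active powers that sum to zero on each cluster;
\item $\Pi_2$, onto active powers that are constant on each cluster, together with reactive powers at core buses;
\item $\Pi_3$, onto reactive powers at leaves.
\end{itemize}
The rank of $\Pi_2$ is at most $2N$. Put $\chi=\epsilon/\sigma$ and $f(\theta)=(s(e^{\jj\theta})-s_\gnd)/\sigma$. With probability $1-o(1)$, both $\|\chi\|\le2\sqrt n$ and $\|\Pi_2\chi\|\le2\sqrt N$ hold.

On this event, optimality gives $\|f(\theta_\wls)\|\le2\|\chi\|\le4\sqrt n$. Since $\sigma\sqrt n\le N^{5/2}$, the vector $\theta_\wls$ is tame.

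Construct a competitor $\theta''$ with the true core angles, by moving each leaf $i'$ slightly so that its active injection changes by $\sigma(\Pi_1\chi)_{i'}$. This vector is tame. The lines are lossless, so $\Pi_1f(\theta'')=\Pi_1\chi$. By (\ref{eq:tame}), each of $\Pi_2f(\theta'')$, $\Pi_3f(\theta'')$ and $\Pi_3f(\theta_\wls)$ has norm at most $1/n$. Comparing the objective values of $\theta_\wls$ and $\theta''$ now gives
\[
\|\Pi_2(f(\theta_\wls)-\chi)\|^2\le\|\Pi_2\chi\|^2+o(1).
\]
Hence $\|\Pi_2f(\theta_\wls)\|=O(\sqrt N)$.

The coordinates of the precise buses lie in the range of $\Pi_2$, and their injections depend only on the core angles. By (\ref{eq:iso}) and Lemma~\ref{lem:net}(b), the error on the core is $O(\omega\sqrt N)=O(N^{-42.5})$. For a tame vector, each leaf is within $O(N^3/b_\infty)$ of its core bus. As $n^{-1/3}\ge N^{-42}$, Part~2 follows.

\emph{Part 3.} Spread each $s^{(l)}$ over the new network by dividing each active power equally within its cluster, and leaving each reactive power at the core bus. Spreading preserves the normalized distance between two vectors with equal reactive parts. By Lemma~\ref{lem:net}(c) and (\ref{eq:tame}), the spread version of $s^{(l^\star)}$ is within $o(\sigma)$ of the true mean.

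Suppose an efficient estimator as in Part~3 exists. Experiment $l$ runs it on the spread version of $s^{(l)}$ plus noise. It succeeds if the returned angle is positive at output $l$ and negative at every other output. An error below $\alpha$ gives the correct signs, so $Q_{l^\star}\ge1/2-o(1)$.

Let $\mathbb P_l$ be the joint law of the data and the estimator's coins in experiment $l$. Define $\mathbb P_0$ in the same way, with $-\sin\alpha$ at every output. The two means are at normalized distance $2\sin\alpha/\varsigma$, so
\[
\mathbb E_0(d\mathbb P_l/d\mathbb P_0)^2=\exp(8\sin^2\alpha/\varsigma^2)\le\sqrt M.
\]
The success events $\mathcal E_l$ are disjoint. Two applications of Cauchy--Schwarz give
\[
\frac1M\sum_lQ_l\le M^{-3/4}\sum_l\mathbb P_0(\mathcal E_l)^{1/2}\le M^{-1/4}.
\]
Lemma~\ref{lem:prune} applies with $\gamma=1/4$. \hfill$\square$

\subsection{Sharp constant (Theorem~\ref{thm:sharp})}\label{app:sharp}

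Use Variant~II, so $n=N$. The constant $M$ is chosen in Part~3.

\emph{Part 1.} Lemma~\ref{lem:net} gives $\nu\le6Nh\le n^{-D}$ and $\nu_{10}\asymp h$. It also gives
\[
\sqrt n\,\omega=O(N^{7/2}h^3)=o(n^{-D}\nu_{10}).
\]
For $z=\exp(\jj(\theta_\wls-\theta_\gnd))$, optimality and (\ref{eq:iso}) give $\|Jz\|\le2\|\xi\|$. This is at most $4\sqrt n$ with probability $1-o(1)$, and then $\err(\theta_\wls)=O(\sqrt n\,\omega)$.

Letting $z=\exp(\jj t'\vartheta)$ with $t'\to0$ in Lemma~\ref{lem:net}(b) gives $\osc(\vartheta)\le\omega\|J\vartheta\|$ for real $\vartheta$. So $\rho\ge1/(\sqrt n\,\omega)$. By (\ref{eq:nurho}), $\rho_\C\le\sqrt2/\nu_{10}$, and hence $\rho\ge n^D\rho_\C$.

\emph{Part 2.} Apply Theorem~\ref{thm:init} with $\delta=1/n$. Its remainder is $O(N^2h^2\log N)=o(\nu_{10})$, which proves the claim.

\emph{Part 3.} Choose a rational $t_1>t$ with $P(t_1)\le P(t)+\gamma/4$. Experiment $l$ runs the supposed estimator on $s^{(l)}+\epsilon$. It succeeds if the angle returned at bus $1$ is within $t_1\varsigma/\sqrt2$ of $\phi_l$. By Lemma~\ref{lem:net}(a) and (c),
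\[
Q_{l^\star}\ge P(t)+\gamma-o(1).
\]

The experiments differ only in one real observation $y$, the active power at bus $1$. Condition on the other observations and on the coins, and use $\varsigma/\sqrt2$ as the unit. Then $y\sim\mathcal N(\phi_l,1)$, and the $\phi_l$ have spacing $d=4\sqrt{2/M}$. The estimator selects an interval $I(y)$ of length $2t_1$, and experiment $l$ succeeds when $\phi_l\in I(y)$.

Let $\psi$ be the standard normal density. By unimodality, for every $y$,
\[
d\sum_{l:\,\phi_l\in I(y)}\psi(y-\phi_l)\le\int_{I(y)}\psi(y-\phi)\,d\phi+d\le P(t_1)+d.
\]
Integrate over the $y$ within distance $M^{1/4}$ of the grid, a set of length at most $Md+2M^{1/4}$. Bound the remaining $y$ by the Gaussian tail. This gives
\begin{multline*}
\frac1M\sum_lQ_l\le\Big(1+\frac{2M^{1/4}}{Md}\Big)\big(P(t_1)+d\big)\\+1-P(M^{1/4}).
\end{multline*}
The right side tends to $P(t_1)$ as $M\to\infty$. Fix $M$, depending only on $t$ and $\gamma$, so that it is at most $P(t)+\gamma/2$. Lemma~\ref{lem:prune} then applies with $\gamma/4$ in place of $\gamma$. \hfill$\square$

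\end{document}
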